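# APPROXIMATE MAX-FLOW MIN-MULTICUT THEOREMS FOR COMMODITIES WITH MANY SOURCES AND SINKS, AND AN APPLICATION TO CLUSTERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider maximum multicommodity flow in an undirected graph with edge capacities, where each of $k$ commodities has a *set* of sources and a *set* of sinks, and there are $h$ terminals in all. We prove

$$\frac{\text{min multicut}}{O(\rho)}\le \text{max flow}\le \text{min multicut},\qquad
\rho=\rho(k,h)=\begin{cases}\sqrt k, & k\le \log h,\\[2pt] \sqrt{\log h\,\log (2k/\log h)}, & \log h< k\le h,\\[2pt] \log h, & k>h,\end{cases}$$

and show that $\rho$ is best possible, up to a constant factor, for all $k$ and $h$. The multicut is found in polynomial time. The theorem contains the $O(\log k)$ theorem of Garg, Vazirani, and Yannakakis for single pairs. It also shows that their bound does not extend to sets, contrary to a remark in their paper. For flows with specified demands the corresponding worst-case ratio is $\Theta(\min\{k,\log h\})$. Our method also shows that the optimal separation parameter for random bounded-diameter partitions of $n$-point subsets of $L_p$, $2\le p<\infty$, is $\Theta(\min\{\sqrt{p\log n},\log n\})$.

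**Key words.** approximation algorithm, multicommodity flow, minimum multicut, random partition, logarithmic Sobolev inequality

**AMS subject classifications.** 68W25, 90B10, 46B85

## 1. Introduction.

Garg, Vazirani, and Yannakakis [GVY] proved that in an undirected graph with $k$ source–sink pairs, the minimum multicut is at most $O(\log k)$ times the maximum multicommodity flow. Their proof, by region growing, has become a standard way of turning a fractional cut into an integral one.

With one commodity it makes no difference whether there is one source or many. It is natural to ask for the same freedom with $k$ commodities. Let commodity $i$ flow from any vertex of a set $S_i$ to any vertex of a set $T_i$, and require a multicut to disconnect all of $S_i$ from all of $T_i$. In [GVY, §2] this case is said to reduce to that of pairs, by joining a new source to $S_i$ and a new sink to $T_i$. In an undirected graph the reduction fails, because other commodities can pass through the new vertices. Take three isolated vertices $a,b,c$, one commodity from $\{a,b\}$ to $c$, and another from $a$ to $b$. No flow can be sent, yet the new source of the first commodity gives the second one a path.

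What, then, is the max-flow min-multicut theorem for such commodities? Separating them one at a time gives the ratio $k$. Listing all source–sink pairs gives $O(\log h)$, where $h$ is the number of terminals, i.e., of vertices that are a source or a sink of some commodity. Steurer and Vishnoi [SV] refine the second bound in terms of vertex covers and independent sets of the demand graph, but their parameter can be $h/2$ even when $k=1$. Chekuri and Madan [CM] obtain a factor 2 approximation by a different relaxation, in time exponential in $k$. Better ratios are also known for restricted supply graphs [FIKMZ], [CF].

We determine the ratio for arbitrary supply graphs. If $F$ is the max flow and $M$ the minimum multicut, we prove

$$\frac{M}{O(\rho(k,h))}\le F\le M,$$

with $\rho$ as in the abstract, and we give a matching example for every $k$ and $h$. For single pairs $h\le 2k$, and this is the theorem of [GVY]. In terms of $k$ alone the ratio is $\Theta(\sqrt k)$, so no other reduction can restore the logarithmic bound. Between these extremes the ratio is $O(\sqrt{\log h\log k})$. Thus a multicut instance whose demand graph is given as a union of $h^{o(1)}$ complete bipartite graphs can be approximated within $o(\log h)$ in polynomial time.

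As in [GVY], we solve the dual LP and remove one region at a time. Our regions, however, are not balls. Each is a level set of a nonnegative function on the vertices, which we improve by local changes. A change may make the function less smooth, and it is paid for by a decrease in the entropy of the nearest terminal.

Several ingredients come from earlier work. The use of trigonometric profiles and Cheeger rounding, and with it the bound $O(\sqrt k)$, comes from the "spherical cubes" of Kindler et al. [KORW] and of Alon and Klartag [AK]. The $\sqrt k$ lower bound, with no limit on $h$, has a counterpart in partitions of $\ell_\infty^k$ [Na]. The identity that measures the cost of a local change is the IMS localization formula [Si]. Decomposing a measure into concentrated pieces on an entropy budget is an idea of Austin [Au] and Eldan [El], and we deduce concentration by Herbst's argument [Le]. Our contribution is to combine these into a region-growing procedure that is optimal in both parameters.

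We also consider flows with specified demands. For single pairs, the ratio of the sparsest cut to the throughput is $\Theta(\log k)$ in the worst case [LLR], [AR], just as for multicuts. For sets the two problems differ: we show by an elementary argument that the ratio is $\Theta(\min\{k,\log h\})$.

Finally, the method settles a problem in metric clustering. Say that a metric space has *separation parameter* $\beta$ if, for each $\Delta>0$, it has a random partition into parts of diameter at most $\Delta$ that separates any two points $x,y$ with probability at most $\beta\, d(x,y)/\Delta$. For $n$ points in Euclidean space, $\beta=O(\sqrt{\log n})$ by [CCGGP] and dimension reduction. For $n$ points in $L_p$ with $p>2$, successive papers obtained $O(\log^{1-1/p}n)$ [KP], $O(p^4\sqrt{\log n})$ [KPS], and $O(p^2\sqrt{\log n})$ [NR]. The last bound, due to Naor and Ren, is the best we know of. With $p=\log k$ it yields the multicut ratio $O(\log^2k\sqrt{\log n})$, where $n$ counts all vertices, and this is the closest earlier result to our main theorem. We prove $\beta=O(\sqrt{p\log n})$, which is optimal for $2\le p\le\log n$.

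All our results on flows concern undirected graphs with edge capacities. They do not improve the $O(\log k)$ approximation ratio for $k$ single pairs.

## 2. LP formulations for commodities with many sources and sinks.

Throughout, $\log$ has base 2, and entropies use the natural logarithm $\ln$.

We are given an undirected graph $G=(V,E)$ on $n$ vertices with capacities $c_e>0$. For $1\le i\le k$ we are given disjoint nonempty sets $S_i,T_i\subseteq V$. Sets belonging to different commodities may overlap. Let $Z$ be the union of all these sets, and let $h\ge2$ be an upper bound on $|Z|$. A vertex set is *safe* if, for every $i$, it misses $S_i$ or misses $T_i$. A *multicut* is a set of edges whose removal leaves only safe components.

Let $\mathcal P$ be the set of paths that join $S_i$ to $T_i$ for some $i$. The max flow $F$ is the value of the LP

$$\text{maximize } \sum_{P\in\mathcal P}x_P\quad\text{subject to}\quad \sum_{P\ni e}x_P\le c_e\ \ \forall e\in E,\qquad x\ge0.$$

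Its dual is the relaxation of the multicut problem:

$$\text{minimize } \sum_{e\in E}c_ed_e\quad\text{subject to}\quad \sum_{e\in P}d_e\ge1\ \ \forall P\in\mathcal P,\qquad d\ge0.$$

The dual can be written with one potential per vertex and commodity, so it is solvable in polynomial time.

If $F=0$ then $M=0$, so assume $F>0$. Take an optimal dual solution and add $F/(|E|c_e)$ to each $d_e$. All lengths are now positive, and $B=\sum_ec_ed_e=2F$. Let $dist$ denote shortest path distance under these lengths, and put

$$\varphi_i(u)=\min\{1,dist(u,S_i)\},\qquad wt(u)=\frac Bn+\sum_{e\ni u}c_ed_e .$$

Then $\varphi_i$ is 1-Lipschitz, equals 0 on $S_i$, and equals 1 on $T_i$. The total weight of the vertices is $3B$.

## 3. Overview of the algorithm.

It is enough to find a safe set whose cut has capacity $O(\rho)$ times its weight, remove it, and repeat. A small ball is safe, but its cut may be too large.

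We work instead with a function $f\ge0$. If $f$ has Rayleigh quotient $Q$, some level set of $f$ has capacity $O(\sqrt Q)$ times its weight. To make the support of $f$ safe for commodity $i$, we multiply $f$ by a function of $\varphi_i$ that vanishes at 0 or at 1. One of the two choices raises $Q$ by only $O(1)$. Doing this for all commodities gives the ratio $\sqrt k$.

This step is much cheaper if $\varphi_i$ is concentrated under the distribution defined by $f^2$, since then only a small tail of $f$ is affected. If $\varphi_i$ is not concentrated, we tilt $f$ by an exponential function of $\varphi_i$. A tilt raises $Q$, but it lowers the entropy of the terminal nearest to a random vertex. At a price of $O(\ell)$ in $Q$ per unit of entropy, the tail can be made as small as $e^{-\Omega(\ell)}$. Only $\ln h$ units of entropy are available, so we finish with

$$Q=O\big(\ell\log h+ke^{-\Omega(\ell)}\big).$$

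The best choice of $\ell$ makes this $O(\rho^2)$.

## 4. Two lemmas on soft regions.

We use a setting general enough for §7 as well. Let $G'=(V',E')$ be a graph with positive capacities $c_e$, positive lengths $d_e$, and positive vertex weights satisfying $wt(u)\ge\sum_{e\in E',\,e\ni u}c_ed_e$. Each vertex $u$ carries a label $t(u)$. For a function $g$ on $V'$ and an edge $e=uv$, write $|\nabla g|(e)=|g(u)-g(v)|/d_e$.

A *soft region* is a function $f:V'\to[0,\infty)$ that is not identically zero. Define

$$wt(f)=\sum_uwt(u)f(u)^2,\qquad En(f)=\sum_{e\in E'}c_ed_e|\nabla f|(e)^2,\qquad Q(f)=\frac{En(f)}{wt(f)}.$$

The region defines a probability distribution $\mu(u)=wt(u)f(u)^2/wt(f)$. Expectations and probabilities refer to $\mu$ unless stated otherwise. Let $\tau$ be the distribution of $t(u)$ under $\mu$, and let $H(f)$ be its entropy. For a parameter $A\ge0$, the *potential* of $f$ is

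$$\Psi(f)=Q(f)+A\cdot H(f)\ \ge 0.$$

We also give each pair $(u,e)$, where $u$ is an endpoint of $e$, the mass $\nu(u,e)=c_ed_ef(u)^2/wt(f)$. Note that $\sum_{e\ni u}\nu(u,e)\le\mu(u)$.

**4.1. Growing a soft region.** A function $\theta:V'\to[0,\pi/2]$ *splits* $f$ into two children, $f_0=f\cos\theta$ and $f_1=f\sin\theta$. Put $a_y=wt(f_y)/wt(f)$, so that $a_0+a_1=1$. A child with $a_y=0$ is discarded. On an edge $uv$,

$$\sum_{y=0,1}(f_y(u)-f_y(v))^2=(f(u)-f(v))^2+2f(u)f(v)\big(1-\cos(\theta(u)-\theta(v))\big).$$

The last term is at most $\frac12(f(u)^2+f(v)^2)(\theta(u)-\theta(v))^2$.

The label distributions of the children satisfy $\tau=a_0\tau_0+a_1\tau_1$. Hence $\sum_ya_yH(f_y)=H(f)-\sum_ya_y\,KL(\tau_y\|\tau)$, where $KL$ denotes relative entropy. Together these facts give

$$\sum_ya_y\Psi(f_y)\le\Psi(f)+\frac12\sum_{(u,e)}\nu(u,e)\,|\nabla\theta|(e)^2-A\,a_1\,KL(\tau_1\|\tau).\tag{1}$$

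Some child therefore has potential at most the right-hand side.

Let $\varphi:V'\to[0,1]$ satisfy $|\nabla\varphi|\le1$, and let $X$ be either $\varphi$ or $1-\varphi$. We use two kinds of split.

- The *deciding split* has $\theta=2\pi\max\{0,X-\frac34\}$. Here $f_0$ vanishes where $X=1$, and $f_1$ vanishes where $X=0$. So each child vanishes on $\varphi^{-1}(0)$ or on $\varphi^{-1}(1)$.
- The *tilt* with parameter $\lambda>0$ has $\sin^2\theta=\frac12e^{\lambda(X-1)}$.

For the deciding split $|\nabla\theta|\le2\pi$, so by (1) some child $f'$ satisfies

$$\Psi(f')\le\Psi(f)+2\pi^2.\tag{2}$$

The first lemma says that the cost is far smaller when no tilt is profitable.

LEMMA 4.1. *Let $\ell\ge1$ be a power of two, $\delta=1/(256\ell)$, and $A=128\ell$. Suppose that $d_e\le\delta$ for all $e\in E'$. Suppose also that some function $\bar\varphi$ of the labels satisfies $|\varphi(u)-\bar\varphi(t(u))|\le\delta$ for all $u$. Then for every soft region $f$ at least one of the following holds.*

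(a) *Some tilt with $\lambda\in\{\frac12,1,2,4,\dots,\ell\}$ has a child $f'$ with $\Psi(f')\le\Psi(f)-e^{-\ell}/16$.*

(b) *Some deciding split has a child $f'$ with $\Psi(f')\le\Psi(f)+2\pi^2e^{-\ell/16}$.*

*Proof.* Choose $X\in\{\varphi,1-\varphi\}$ with $\mathbb EX\le\frac12$. Let $Y$ be the corresponding function of $t(u)$, so that $|X-Y|\le\delta$. Put $K(\lambda)=\ln\mathbb Ee^{\lambda X}$ and $m(\lambda)=K(\lambda)/\lambda$.

Suppose first that one of the listed values of $\lambda$ satisfies

$$m(\lambda)-m(\lambda/2)>2\delta+\lambda/A.\tag{3}$$

Apply the tilt with this parameter, and write $p(x)=\frac12e^{\lambda(x-1)}$. Then $a_1=\mathbb E\,p(X)\ge e^{-\ell}/2$. On $[0,1]$ we have $p\le\frac12$, and so

$$\frac{d}{dx}\arcsin\sqrt{p}=\frac{\lambda\sqrt p}{2\sqrt{1-p}}\le\lambda\sqrt{p/2}.$$

If $e=uv$ and $x$ lies between $X(u)$ and $X(v)$, then $p(x)\le e^{\lambda\delta}p(X(u))\le2p(X(u))$. Hence $|\nabla\theta|(e)^2\le\lambda^2p(X(u))$ for either endpoint $u$ of $e$. The middle term of (1) is thus at most $\lambda^2a_1/2$.

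The distribution $\mu_1$ of $f_1$ is proportional to $\mu e^{\lambda X}$, so the mean of $X$ under $\mu_1$ is $K'(\lambda)$. Since $Y$ depends only on the label, the variational formula for relative entropy gives

$$KL(\tau_1\|\tau)\ge\lambda\,\mathbb E_{\mu_1}Y-\ln\mathbb Ee^{\lambda Y}\ge\lambda K'(\lambda)-K(\lambda)-2\lambda\delta .$$

By convexity, $\lambda K'(\lambda)\ge2K(\lambda)-2K(\lambda/2)$. Using (3),

$$KL(\tau_1\|\tau)\ge\lambda\big(m(\lambda)-m(\lambda/2)-2\delta\big)>\lambda^2/A.$$

By (1), some child has potential at most $\Psi(f)-\lambda^2a_1/2\le\Psi(f)-e^{-\ell}/16$. This is (a).

Now suppose that (3) fails for every listed $\lambda$. There are $2+\log\ell\le2\ell$ such values, and their sum is less than $2\ell$. Hoeffding's lemma gives $m(\frac14)\le\frac12+\frac1{32}$. Summing the failed inequalities,

$$m(\ell)\le\frac12+\frac1{32}+4\ell\delta+\frac{2\ell}A=\frac9{16}.$$

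Markov's inequality now gives $\Pr[X>\frac58]\le e^{\ell(9/16-5/8)}=e^{-\ell/16}$.

Apply the deciding split. If $X(u)\le\frac58$, then $\theta$ vanishes at $u$ and at all its neighbors, because $\delta\le\frac18$. So the middle term of (1) is at most $2\pi^2\Pr[X>\frac58]$. This is (b). □

**4.2. Extracting disjoint regions.** Let $\mathcal F$ be a family of vertex sets that is closed under taking subsets.

LEMMA 4.2. *Suppose that every nonempty induced subgraph of $G'$, with the same vertex weights, has a soft region $f$ with $Q(f)\le q$ and with support in $\mathcal F$. Then $V'$ can be partitioned into members of $\mathcal F$ so that the edges of $G'$ between parts have total capacity at most $\sqrt{2q}\cdot wt(V')$.*

*Proof.* Let $f$ be such a region in the current subgraph, and put $R_s=\{u:f(u)^2>s\}$. Let $C(R_s)$ be the capacity of the cut of $R_s$ in that subgraph. By the Cauchy–Schwarz inequality,

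$$\int_0^\infty C(R_s)\,ds=\sum_{e=uv}c_e|f(u)^2-f(v)^2|\le\sqrt{En(f)}\,\Big(\sum_{e=uv}c_ed_e(f(u)+f(v))^2\Big)^{1/2}\le\sqrt{2q}\;wt(f).$$

Also $\int_0^\infty wt(R_s)\,ds=wt(f)$. So some nonempty $R_s$ has $C(R_s)\le\sqrt{2q}\,wt(R_s)$, and this set belongs to $\mathcal F$. Remove it and repeat. The removed sets are disjoint, so their weights add up to $wt(V')$. □

## 5. The approximate max-flow min-multicut theorem for sets.

Every flow path crosses every multicut, so $F\le M$. Our main result is the converse inequality.

THEOREM 5.1. *Given an undirected graph with edge capacities and at most $k$ commodities $(S_i,T_i)$ with at most $h$ terminals in all, one can find in polynomial time a multicut of capacity $O(\rho(k,h))\cdot F$.*

COROLLARY 5.2. $F\le M\le O(\rho(k,h))\cdot F$.

**5.1. Finding the multicut.** We apply Lemma 4.2 with $\mathcal F$ the family of safe sets. There are three cases.

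*Case 1: $k\le\log h$.* Take $G'=G$ and $A=0$. In any induced subgraph, start from $f\equiv1$, which has $Q=0$. Apply a deciding split for each of $\varphi_1,\dots,\varphi_k$, each time keeping the better child. Supports only shrink, so the final support is safe. By (2), $Q\le2\pi^2k$. Lemma 4.2 gives a multicut of capacity $O(\sqrt k)B$.

*Case 2: $\log h<k\le h$.* Let $\ell$ be the least power of two that is at least $16\ln(2k/\log h)$. Take $\delta$ and $A$ as in Lemma 4.1. Note that $\ell=O(\log(2k/\log h))=O(\rho)$.

First cut all edges longer than $\delta$. Their capacity is at most $B/\delta$. Next choose $r\in[0,\delta]$ so that the cut of

$$V'=\{u:dist(u,Z)\le r\}$$

has capacity at most $B/\delta$, and cut those edges too. Such an $r$ exists, because a uniformly random $r$ cuts an edge $e$ with probability at most $d_e/\delta$. The set $V\setminus V'$ contains no terminal and is therefore safe.

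Let $G'$ be the remaining graph on $V'$. Let $t(u)$ be a terminal nearest to $u$ in $G$. Then $|\varphi_i(u)-\varphi_i(t(u))|\le\delta$ for all $i$ and all $u\in V'$. So Lemma 4.1 applies to each $\varphi_i$ in every induced subgraph of $G'$.

In such a subgraph, start from $f\equiv1$, which has $\Psi\le A\ln h$. Treat the commodities in turn. For commodity $i$, as long as alternative (a) holds for $\varphi_i$, replace $f$ by the child it provides. When (a) fails, replace $f$ by the child provided by (b), and go on to commodity $i+1$. The final support is safe, and

$$Q(f)\le\Psi(f)\le A\ln h+2\pi^2ke^{-\ell/16}\le128\,\ell\ln h+\pi^2\log h=O(\rho^2).$$

By Lemma 4.2, the multicut has total capacity $2B/\delta+O(\rho)\cdot3B=O(\rho)F$.

Since $\Psi\ge0$, each region needs $O(e^\ell\rho^2)$ tilts. This is polynomial, because $e^\ell\le(2k)^{32}$. Each step evaluates $\Psi$ on $O(\log 2\ell)$ explicit children. Exact arithmetic is not needed. It suffices to evaluate $\Psi$ within $e^{-\ell}/200$ and to accept a tilt when the computed decrease is at least $e^{-\ell}/20$. This changes only the constants.

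*Case 3: $k>h$.* For each source $s$, form a single commodity from $\{s\}$ to $\bigcup_{i:\,s\in S_i}T_i$. This changes neither the flow paths nor the multicuts, and it leaves at most $h$ commodities. Case 2 gives the factor $O(\rho(h,h))=O(\log h)$.

This proves Theorem 5.1. □

**5.2. A tight example.** One graph, the hypercube, serves for all values of the parameters.

Let $j$ be a power of two, let $b\ge1$ be an integer, and put $D=jb$. Identify the vertices of the $D$-dimensional cube with the matrices $U\in\{\pm1\}^{j\times b}$. Let $W$ be a $j\times j$ Hadamard matrix, so that $W$ has entries $\pm1$ and $W^{\mathsf T}W=jI$. Write $\|\cdot\|_1$ for the sum of the absolute values of the entries of a matrix, and put $N=bj^{3/2}$.

LEMMA 5.3. *Suppose the cube is partitioned so that $\|W(U-U')\|_1\le N/4$ whenever $U$ and $U'$ lie in the same part. Then at least a $1/224$ fraction of its edges join different parts.*

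*Proof.* The squares of the entries of $WU$ sum to $j^2b$, so $\|WU\|_1\le N$ for every $U$. For a uniformly random $U$, each entry $y$ of $WU$ has $\mathbb Ey^2=j$ and $\mathbb Ey^4\le3j^2$. Hölder's inequality gives $\mathbb E|y|\ge\sqrt{j/3}$, and hence $\mathbb E\|WU\|_1\ge N/\sqrt3$. Call $U$ *good* if $\|WU\|_1\ge N/2$. The fraction of good vertices is then at least $2/\sqrt3-1>1/7$.

Let $P$ be a part containing a good vertex $U'$. Let $\Sigma\in\{\pm1\}^{j\times b}$ be the matrix of signs of $WU'$. Every $U\in P$ satisfies

$$\langle W^{\mathsf T}\Sigma,U\rangle=\langle\Sigma,WU\rangle\ge N/2-N/4=N/4.$$

The squares of the entries of $W^{\mathsf T}\Sigma$ sum to $j^2b$. By Hoeffding's inequality,

$$|P|/2^D\le\exp\big(-N^2/(32j^2b)\big)=e^{-D/32}.$$

The edge-isoperimetric inequality for the cube [Ha] says that at least $|P|\log(2^D/|P|)$ edges leave $P$. This is at least $|P|D/32$. Summing over all such parts, at least $\frac12\cdot\frac{2^D}7\cdot\frac D{32}$ of the $D2^{D-1}$ edges are cut. □

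THEOREM 5.4. *For all $k\ge1$ and $h\ge2$ there is an instance with at most $k$ commodities, at most $h$ vertices, and unit capacities in which $M/F=\Omega(\rho(k,h))$.*

*Proof.* We first obtain the ratio $\Omega(b\sqrt j)$ using at most $j2^b$ commodities and $2^{jb}$ vertices. Put $w=\lfloor b\sqrt j/16\rfloor$. If $w=0$, a single edge will do, so assume $w\ge1$.

For $1\le i\le j$ and $s\in\{\pm1\}^b$, define on the cube

$$g_{i,s}(U)=\tfrac12\big(D+(WUs)_i\big).$$

This function takes the values $0,1,\dots,D$ and changes by exactly 1 along every edge. The sources of commodity $(i,s)$ are the vertices with $g_{i,s}\equiv0\pmod{2w}$. Its sinks are the vertices with $g_{i,s}\equiv w\pmod{2w}$. Every flow path has at least $w$ edges, so $0<F\le|E|/w$.

Consider a component left by a multicut. The values of $g_{i,s}$ on it form an interval of integers. This interval has fewer than $2w$ elements, since otherwise the component would contain a source and a sink. So for $U,U'$ in the component, $(W(U-U')s)_i<4w$ for all $i$ and $s$. Maximizing over $s$ and then summing over $i$ gives

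$$\|W(U-U')\|_1<4wj\le N/4.$$

By Lemma 5.3, $M\ge|E|/224$. Hence $M/F\ge w/224=\Omega(b\sqrt j)$.

It remains to choose $j$ and $b$. We may assume $2\le k\le h$, since $k=1$ is trivial and the example for $k=h$ serves for larger $k$. Let $L=\lfloor\log h\rfloor$.

- If $k\le\log h$, take $b=1$, and let $j$ be the largest power of two not exceeding $k/2$.
- Otherwise take $b=\max\{1,\lfloor\log(k/L)\rfloor\}$, and let $j$ be the largest power of two not exceeding $\max\{1,L/(2b)\}$.

In both cases $jb\le L$ and $j2^b\le k$. In the first case $b\sqrt j\ge\sqrt k/2$, and in the second $b\sqrt j\ge\sqrt{bL}/2$. Both quantities are $\Omega(\rho)$. □

## 6. Flows with specified demands.

Now give commodity $i$ a demand $dem(i)>0$. The *throughput* $\gamma$ is the largest number such that $\gamma\cdot dem(i)$ units can be sent from $S_i$ to $T_i$ simultaneously for all $i$. A partition of $V$ *separates* commodity $i$ if no part meets both $S_i$ and $T_i$. Let $\alpha$ be the minimum, over partitions that separate some commodity, of the capacity cut divided by the demand separated. Clearly $\gamma\le\alpha$.

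The square-root saving of Theorem 5.1 has no analogue here.

THEOREM 6.1. *With at most $k$ commodities and at most $h$ terminals,*

$$\frac{\alpha}{\min\{k,\ 2(1+\ln h)\}}\le\gamma\le\alpha.$$

*For all $k$ and $h$ the factor is tight up to a constant, even when $G$ is a path.*

**6.1. Proof of Theorem 6.1.** If $\gamma=0$, some commodity has no path and $\alpha=0$. So assume $\gamma>0$. By the max-flow min-cut theorem, commodity $i$ alone can send $\alpha\cdot dem(i)$ units. Averaging these $k$ flows gives $\gamma\ge\alpha/k$.

For the logarithmic bound we use the random partitions of [CKR] and [FRT]. By LP duality there are lengths $d_e\ge 0$ with $\sum_ec_ed_e=\gamma$ and $\sum_i dem(i)\,dist(S_i,T_i)\ge1$. Order the terminals at random. For $r>0$, form a partition $\Pi_r$ by assigning each vertex to the first terminal within distance $r$ of it. The unassigned vertices form one further part. Then $\Pi_r$ separates commodity $i$ whenever $2r<dist(S_i,T_i)$.

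Fix an edge $e=uv$, and rank the terminals by their distance from $\{u,v\}$. If $\Pi_r$ cuts $e$, then the first terminal within distance $r$ of $\{u,v\}$ is within distance $r$ of exactly one endpoint. For the terminal of rank $a$, this confines $r$ to an interval of length at most $d_e$. For each such $r$, that terminal comes first with probability at most $1/a$. Hence

$$\int_0^\infty\Pr[\Pi_r\text{ cuts }e]\,dr\le(1+\ln h)\,d_e.\tag{4}$$

The capacity cut by $\Pi_r$ is at least $\alpha$ times the demand it separates. Integrating over $r$ and taking expectations gives $\alpha/2\le(1+\ln h)\gamma$.

For tightness, take the path on $0,1,\dots,2^m$ with unit capacities. For $0\le i<m$, let $S_i$ be the even multiples of $2^i$, let $T_i$ be the odd multiples, and let $dem(i)=2^{m-i}$. Each unit of commodity $i$ uses at least $2^i$ edges, so $\gamma\le1/m$. If $i$ is the least index separated by a partition, then at least $2^{m-i}$ edges are cut, and the demand separated is less than $2^{m-i+1}$. So $\alpha\ge\frac12$. Take $m=\min\{k,\lfloor\log(h-1)\rfloor\}$; the case $h=2$ is trivial. □

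## 7. An application: clustering in $L_p$.

Soft regions can be applied directly to the coordinates of a point set.

THEOREM 7.1. *Let $2\le p<\infty$ and $n\ge2$. Every $n$-point subset of $L_p$ has separation parameter*

$$O\big(\min\{\sqrt{p\log n},\ \log n\}\big),$$

*where the implied constant is absolute. For every $p$ and $n$, this bound is attained up to an absolute constant factor by some $n$-point subset.*

This is an existence statement, and we make no claim about running time.

**7.1. Proof of Theorem 7.1.** Let the points be $x_u\in L_p(\Omega)$ for $u\in V$. For a pair $e=uv$ put $d_e=\|x_u-x_v\|_p$. Scale so that $\Delta=1$.

If $p>\log n$, regard every point as a terminal and use $\Pi_r$ with $r$ uniform in $(0,\frac12)$. The argument for (4) gives the parameter $O(\log n)$.

Now assume $p\le\log n$. By the minimax theorem, it suffices to show the following. For all capacities $c_e\ge0$ on pairs, not all zero, some partition into parts of diameter at most 1 cuts capacity $O(\sqrt{p\log n})B$, where $B=\sum_ec_ed_e$.

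Put $\delta=1/(16p)$ and $A=256p$. Cut the pairs longer than $\delta$. This costs at most $16pB\le16\sqrt{p\log n}\,B$. Let $G'$ consist of the remaining pairs of positive capacity, with weights as in §2 and labels $t(u)=u$.

In any nonempty induced subgraph of $G'$, let $f$ minimize $\Psi$. A minimizer exists because $\Psi$ is continuous and invariant under scaling. Comparison with the constant function gives $Q(f)\le A\ln n$. We show that the distribution $\mu$ of $f$ is concentrated near its mean.

For $g\ge0$, write $\operatorname{Ent}(g)=\mathbb Eg\ln g-\mathbb Eg\ln\mathbb Eg$. Split $f$ with $\sin\theta=\varepsilon g$, where $\varepsilon$ is small. Then $a_1KL(\tau_1\|\tau)=\varepsilon^2\operatorname{Ent}(g^2)$. Neither child has smaller potential than $f$. Dividing (1) by $\varepsilon^2$ and letting $\varepsilon\to0$ gives the logarithmic Sobolev inequality

$$\operatorname{Ent}(g^2)\le\frac1{2A}\sum_{(u,e)}\nu(u,e)\,|\nabla g|(e)^2.\tag{5}$$

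We derive moment bounds from (5) in the manner of Aida and Stroock [AS]. For a real function $X$ on the vertices, put

$$\Gamma=\Big(\sum\nu\,|\nabla X|^p\Big)^{1/p},\qquad Y=|X-\mathbb EX|,\qquad J(r)=(\mathbb EY^r)^{1/r}.$$

We claim that

$$J(p)\le\Gamma/8.\tag{6}$$

We may assume $J>0$. The total mass of $\nu$ is at most 1, so the $L_r(\nu)$-norm of $|\nabla X|$ is at most $\Gamma$ for $2\le r\le p$. Applying (5) to $g=1+\varepsilon X$ and letting $\varepsilon\to0$ gives $J(2)^2\le\Gamma^2/(4A)$.

For $2\le r\le p$ and either endpoint $u$ of an edge $e$, the mean value theorem and $d_e\le\delta$ give

$$|\nabla Y^{r/2}|(e)\le\frac r2\big(Y(u)+\delta|\nabla X|(e)\big)^{r/2-1}|\nabla X|(e).$$

By (5) and the inequalities of Hölder and Minkowski,

$$\operatorname{Ent}(Y^r)\le\frac{r^2}{8A}\,(J(r)+\delta\Gamma)^{r-2}\,\Gamma^2 .$$

Direct differentiation shows that $(\ln J)'=\operatorname{Ent}(Y^r)/(r^2J^r)$. Therefore

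$$(J^2)'\le\frac{\Gamma^2}{4A}\Big(1+\frac{\delta\Gamma}J\Big)^{r-2}.$$

The right-hand side is at most $\Gamma^2/A$ wherever $J\ge p\delta\Gamma$. Since $J$ is nondecreasing,

$$J(p)^2\le\max\{J(2)^2,(p\delta\Gamma)^2\}+\frac{(p-2)\Gamma^2}A\le\Big(p^2\delta^2+\frac pA\Big)\Gamma^2=\frac{\Gamma^2}{128}.$$

This proves (6).

Let $z=\mathbb Ex_u$. Apply (6) to each coordinate $X(u)=x_u(\omega)$, raise to the power $p$, and integrate over $\omega\in\Omega$. We obtain

$$\mathbb E\|x_u-z\|_p^p\le8^{-p}\sum_{(u,\,e=uv)}\nu(u,e)\frac{\|x_u-x_v\|_p^p}{d_e^p}\le8^{-p}.$$

Hence $\Pr[\|x_u-z\|_p>\frac14]\le\frac14$.

Split $f$ once more. Let $\theta(u)$ equal $\pi/2$ when $\|x_u-z\|_p\le\frac14$, equal 0 when $\|x_u-z\|_p\ge\frac12$, and be linear in this distance in between. Then $|\nabla\theta|\le2\pi$ and $a_1\ge\frac34$. Inequality (1), taken with $A=0$, gives

$$Q(f_1)\le\tfrac43\big(Q(f)+2\pi^2\big)=O(p\log n).$$

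The support of $f_1$ has diameter at most 1. Lemma 4.2 now gives the required partition.

For the lower bound, use the cube of §5.2 with $b\le p$. Map $U$ to the vector $x_U=(g_{i,s}(U))_{i,s}$, regarded as an element of $L_p$ of the uniform measure on the pairs $(i,s)$. Adjacent vertices are at distance 1. For each $i$, keep only the term of the $p$th moment given by the maximizing $s$. Together with the power mean inequality, this gives

$$\|x_U-x_{U'}\|_p\ge2^{-b/p}\,\frac{\|W(U-U')\|_1}{2j}\ge\frac{\|W(U-U')\|_1}{4j}.$$

So Lemma 5.3 applies to every partition into parts of diameter at most $\Delta=b\sqrt j/16$. The separation parameter is therefore at least $\Delta/224$.

Finally, let $L=\lfloor\log n\rfloor$ and $b=\min\{\lfloor p\rfloor,L\}$, and let $j$ be the largest power of two not exceeding $L/b$. Then $2^{jb}\le n$ and $b\sqrt j\ge\sqrt{bL/2}$. Adding further points to reach exactly $n$ cannot lower the parameter. □

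Theorem 5.4 limits only those algorithms whose guarantee is measured against the max flow. It remains open whether a stronger relaxation can approximate the multicut for $k$ commodities with many sources and sinks within a factor polylogarithmic in $k$, in time polynomial in both $n$ and $k$.
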